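# The LS-RMIL-type conjugate gradient projection algorithm has worst-case exponent min{n, 4} on unconstrained Lipschitz monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the worst-case iteration exponent of the LS-RMIL-type conjugate gradient projection algorithm of Xia, Ma and Li on unconstrained monotone Lipschitz equations in every fixed dimension. Fix the algorithmic parameters, a bound on the initial distance to a solution, and a Lipschitz constant above a threshold that depends on the line search. Then the worst-case number of iterations needed to reach tolerance $\tau$ in $\mathbb R^n$ is $\tau^{-\min\{n,4\}+o(1)}$. For $n=1$ and $n\ge4$, the bounds match up to constant factors. If convex constraints are allowed, the exact order is $\tau^{-4}$ for every $n\ge3$.

**Keywords:** conjugate gradient projection method; monotone equations; iteration complexity; lower bounds

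**Mathematics Subject Classification:** 65K05, 90C56, 47H05

## 1. Introduction

Monotone systems of nonlinear equations arise from convex minimization, saddle point problems, and image recovery. We consider the problem
$$\theta(a)=0,\qquad a\in\Theta,\tag{1.1}$$
where $\Theta\subseteq\mathbb R^n$ is closed and convex, and $\theta:\mathbb R^n\to\mathbb R^n$ satisfies $\langle\theta(a)-\theta(b),a-b\rangle\ge0$ for all $a,b$.

Large systems are often solved by combining a conjugate gradient direction with the hyperplane projection technique of Solodov and Svaiter [1]. For instance, Li and Li [2] used a line search weighted by the residual at the trial point. Yin et al. [3] combined a hybrid three-term direction with a truncated version of that weight. Recently, Xia et al. [4] proposed an improved LS-RMIL-type (ILR) algorithm with the untruncated weight, and studied its global convergence for continuous monotone maps. They gave no rate.

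For Lipschitz maps, related methods reach a residual $\tau$ in $O(\tau^{-2})$ iterations, independently of the dimension. Kimiaei et al. [5] proved this for conjugate gradient-type projection methods with an unweighted line search. The same order holds for the extragradient method [6] and a Polyak-type variant [7], and anchoring improves it to $O(\tau^{-1})$ [8]. For the ILR algorithm, the fourth power in [4, (3.5)] leads only to $O(\tau^{-4})$. It is natural to ask how far this can be improved.

We show that the answer depends on the dimension. For $\Theta=\mathbb R^n$ and a sufficiently large fixed Lipschitz constant, the worst-case number of iterations is
$$\tau^{-\min\{n,4\}+o(1)}\qquad(\tau\to0).$$
This holds for all admissible parameters, with both stopping tests of [4] in force. The new parts are the lower bounds for $n\ge3$ and the upper bounds for $n=2,3$. We are not aware of an earlier determination of these exponents.

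The reason is geometric. The line search may accept a trial point whose residual is almost orthogonal to the search direction, and the iterate then moves by about $\tau^2$ instead of $\tau$. In our examples, two coordinates carry a slow rotation. A third coordinate permits about $1/\tau$ such steps in a row, and a fourth permits them to continue without interruption. The upper bounds show that fewer coordinates cannot produce these effects.

The upper bounds borrow three classical ideas: weighted averaging of iterates [9], the study of monotone graphs through Minty's parametrization [10, 11], and the approximation of convex combinations of graph points by graph points [12]. Throughout, $\|\cdot\|$ is the Euclidean norm, $B(x,\varrho)$ is a closed ball, and $s_+=\max\{s,0\}$.

## 2. The algorithm

### 2.1. Search direction and its properties

Write $\theta_k=\theta(a_k)$ and $y_{k-1}=\theta_k-\theta_{k-1}$. The direction of [4] is $d_0=-\theta_0$ and
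$$d_k=-\theta_k+\beta_kd_{k-1}+\varpi_ky_{k-1},\qquad k\ge1,\tag{2.1}$$
where
$$\beta_k=\frac{\langle\theta_k,y_{k-1}\rangle}{c_k}-\frac{\|y_{k-1}\|^2\langle\theta_k,d_{k-1}\rangle}{c_k^2},\qquad \varpi_k=\frac{\nu_k\langle\theta_k,d_{k-1}\rangle}{c_k},$$
$$c_k=\max\{\mu\|d_{k-1}\|\|y_{k-1}\|,\ -\langle\theta_{k-1},d_{k-1}\rangle,\ \|d_{k-1}\|^2\}.$$
Here $\mu>0$ and $0\le\nu_k\le\tilde\nu<1$. Our results hold for every such choice of $\nu_k$, including that of [4].

**Lemma 1** ([4, Lemmas 1 and 2]). *With $M=1-\frac14(1+\tilde\nu)^2$ and $N=1+\frac{1+\tilde\nu}\mu+\frac1{\mu^2}$,*
$$\langle\theta_k,d_k\rangle\le-M\|\theta_k\|^2,\qquad M\|\theta_k\|\le\|d_k\|\le N\|\theta_k\|.$$

We need two further properties. The first uses the RMIL term $\|d_{k-1}\|^2$ of $c_k$, and the second uses the LS term $-\langle\theta_{k-1},d_{k-1}\rangle$. Put $r_k=d_k+\theta_k$, and let $\chi_k\le N/M$ be the tangent of the angle between $-d_k$ and $\theta_k$.

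**Lemma 2.** *There are $C_d,C>0$ and $\kappa\in(0,1)$, depending only on $\mu$ and $\tilde\nu$, such that for $k\ge1$:*

(i) *$\|r_k\|\le C_d\|y_{k-1}\|$.*

(ii) *If $\|\theta_k\|\ge\frac34\|\theta_{k-1}\|$, then $\chi_k\le\kappa\chi_{k-1}+C\,\angle(\theta_k,\theta_{k-1})$.*

*Proof.* By (2.1), $\|r_k\|\le(2+1/\mu)\|\theta_k\|\|d_{k-1}\|\|y_{k-1}\|/c_k$. Since $\|\theta_k\|\le\|y_{k-1}\|+\|d_{k-1}\|/M$, part (i) holds with $C_d=(2+1/\mu)(1/\mu+1/M)$.

For (ii), we may assume that $\omega=\angle(\theta_k,\theta_{k-1})$ is below a small constant, because $\chi_k\le N/M$. Put $v=\theta_k/\|\theta_k\|$ and $D=-\langle v,d_{k-1}\rangle$. By Lemma 1,
$$0<D\le\tfrac43c_k/\|\theta_{k-1}\|,\qquad \tan\angle(-d_{k-1},v)\le\chi_{k-1}+C\omega.$$
The numbers $A=D\langle v,y_{k-1}\rangle/c_k$ and $B=D\|y_{k-1}\|/c_k$ satisfy $|A|\le B\le1/\mu$ and $A\ge-1/3$. Direct substitution gives
$$\beta_kD=\|\theta_k\|(A+B^2),\qquad-\langle v,d_k\rangle=\|\theta_k\|\Delta,\qquad\Delta=1+(1+\nu_k)A+B^2.$$
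The component of $\varpi_ky_{k-1}$ orthogonal to $v$ has norm at most $\frac43\omega\|\theta_k\|$. Hence
$$\chi_k\le\frac{|A+B^2|}{\Delta}(\chi_{k-1}+C\omega)+\frac{4\omega}{3\Delta}.$$
Finally, $M\le\Delta\le(1+1/\mu)^2$ and
$$\Delta-|A+B^2|=\min\{1+\nu_kA,\ 1+(2+\nu_k)A+2B^2\}\ge2/9.$$
This proves (ii). $\square$

### 2.2. Algorithm description

Fix $\eta,\sigma>0$, $\rho\in(0,1)$ and $\gamma\in(0,2)$. Iteration $k$ of the ILR algorithm is as follows.

1. Stop if $\|\theta_k\|\le\tau$. Otherwise compute $d_k$.
2. Take the first $t_k\in\{\eta,\eta\rho,\eta\rho^2,\dots\}$ for which $z_k=a_k+t_kd_k$, $g_k=\theta(z_k)$ and $u_k=a_k-z_k$ satisfy
$$\langle g_k,u_k\rangle\ge\sigma\|g_k\|\|u_k\|^2.\tag{2.2}$$
3. Stop if $z_k\in\Theta$ and $\|g_k\|<\tau$.
4. Set $\lambda_k=\gamma\langle g_k,u_k\rangle/\|g_k\|^2$ and $a_{k+1}=P_\Theta[a_k-\lambda_kg_k]$, where $P_\Theta$ is the projection onto $\Theta$.

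Condition (2.2) is [4, (2.7)] multiplied by $t_k$. If $g_k=0$ at an infeasible trial point, the update is undefined and we regard the run as ended. This does not occur in our examples.

Let $K$ be the number of completed iterations. For $0\le k<K$, put
$$\varepsilon_k=\|\theta_k\|,\qquad h_k=\lambda_k\|g_k\|.$$

## 3. Complexity analysis

We work under the following assumption.

**Assumption A:**

- (A1) The map $\theta$ is monotone and $L$-Lipschitz on $\mathbb R^n$.
- (A2) Problem (1.1) has a solution within distance $R$ of $a_0$.

Let $\mathcal K_n(\tau)$ be the supremum of $K$ over all such problems with $\Theta=\mathbb R^n$. In this section the solution in (A2) is placed at the origin, and $0<\tau\le1/2$. We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on $n,L,R$, the algorithmic parameters, and $\delta$ when it appears. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$. Intervals of indices lie in $\{0,\dots,K-1\}$.

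### 3.1. Basic estimates and the time spent in a ball

**Lemma 3.** *For every $p\in\Theta$,*
$$\|a_{k+1}-p\|^2+\tfrac{2-\gamma}\gamma h_k^2\le\|a_k-p\|^2-2\lambda_k\langle\theta(p),z_k-p\rangle.\tag{3.1}$$
*The sequence $\|a_k\|$ is nonincreasing, and*
$$\sum_kh_k^2\lesssim1,\qquad\|g_k\|\lesssim\varepsilon_k\asymp\|u_k\|\lesssim1,\qquad\varepsilon_k^2\lesssim h_k\lesssim\varepsilon_k.\tag{3.2}$$
*If $\Theta=\mathbb R^n$ and $k\ge1$, then*
$$|\langle\theta_k,g_k\rangle|\lesssim(h_{k-1}+h_k)\|g_k\|.\tag{3.3}$$

*Proof.* As in [4, Lemma 4], we start from
$$\|a_k-\lambda_kg_k-p\|^2=\|a_k-p\|^2-2\lambda_k\langle g_k,z_k-p\rangle-\tfrac{2-\gamma}\gamma h_k^2.\tag{3.4}$$
Monotonicity and the nonexpansiveness of $P_\Theta$ give (3.1). Taking $p=0$ shows that $\|a_k\|$ is nonincreasing, $\sum h_k^2\lesssim1$, and $\varepsilon_k\le LR$.

Every trial residual is $O(\varepsilon_k)$. Thus a rejected step length $t$ satisfies
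$$(M-LN^2t)\varepsilon_k^2\le-\langle\theta(a_k+td_k),d_k\rangle\le Ct\varepsilon_k^2.$$
Hence $t_k\asymp1$. Together with $\gamma\sigma\|u_k\|^2\le h_k\le\gamma\|u_k\|$, this gives (3.2). Finally, (3.3) follows from $h_k\|g_k\|=\gamma t_k\langle g_k,\theta_k-r_k\rangle$ and $\|r_k\|\le C_dLh_{k-1}$. $\square$

From here until Theorem 1, let $\Theta=\mathbb R^n$ and $n\ge2$. Then $\varepsilon_k,\|g_k\|\ge\tau$. We call $\Lambda(S)=\sum_{k\in S}\lambda_k$ the *duration* of a set $S$ of iterations.

By Minty's theorem [10], the map $\Phi_t=\mathrm{Id}+t\theta$ is a bijection of $\mathbb R^n$ for $t>0$. Denote its inverse by $J_t$. Monotonicity gives
$$\|\Phi_t(p)-\Phi_t(p')\|\ge\max\{\|p-p'\|,\ t\|\theta(p)-\theta(p')\|\}.\tag{3.5}$$

The next lemma bounds the total duration of all visits to a ball.

**Lemma 4.** *Let $\delta>0$ and $\varrho\ge\tau$, and let $x$ be an iterate. Let $A$ be a nonempty set of indices with $a_k,a_{k+1}\in B(x,\varrho)$ for $k\in A$. Let $I$ be the smallest interval containing $A$, and put*
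$$T=\Lambda(I),\qquad D=T^{-1}\sum_{k\in I}h_k^2,\qquad U=\sqrt{D/\tau}.$$
*Then $\Lambda(A)\lesssim\tau^{-\delta}\varrho(\varrho+U)/D$.*

*Proof.* Call an interval $W$ a *loop* if both its endpoints belong to $A$. Let $\bar z_W$ and $\bar u_W$ be the means of $z_k$ and $\|u_k\|$ over $W$, with weights $\lambda_k$. Since $\lambda_k\|u_k\|^2\lesssim\lambda_kh_k\le h_k^2/\tau$, we have $\bar u_I\lesssim U$. Summing (3.1) over a loop gives, for every $p$,
$$\tfrac{2-\gamma}\gamma\sum_{k\in W}h_k^2+2\Lambda(W)\langle\theta(p),\bar z_W-p\rangle\le4\varrho(\|x-p\|+\varrho).\tag{3.6}$$

Put $p_t=J_t(x)$ and $\phi(t)=\|x-p_t\|$. Then $\theta(p_t)=(x-p_t)/t$, and $\phi(t)\le t\|\theta(x)\|\lesssim t$ by (3.5). Monotonicity at $p_t,p_s$ gives
$$(\phi(t)-\phi(s))\big(\phi(t)/t-\phi(s)/s\big)\le0.$$
So $\phi(t)$ is nondecreasing and $\phi(t)/t$ is nonincreasing. In particular, $\phi$ is continuous.

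For a loop of duration $t$, let $Y=\max_{k\in W}\|a_k-p_t\|$. Partial sums of (3.1) give $Y^2\le(\phi(t)+\varrho)^2+2\phi(t)(Y+\bar u_W)$. Thus $Y\le3\phi(t)+\varrho+\bar u_W$, and
$$\|\bar z_W-x\|\le4\phi(\Lambda(W))+\varrho+2\bar u_W.\tag{3.7}$$
Taking $W=I$ and $p=\bar z_I$ in (3.6), we obtain
$$DT\lesssim\varrho(\phi(T)+\varrho+U).\tag{3.8}$$

Let $m=\lceil4/\delta\rceil$. If $\phi(T)\le14^m(\varrho+U)$, then (3.8) proves the lemma. Otherwise choose $T=T_0>\dots>T_m$ with $\phi(T_i)=14^{-i}\phi(T)$. We have $T_m\gtrsim\tau$, while $T\le\sum h_k/\tau\lesssim\tau^{-3}$ by (3.2). Therefore two consecutive values $t<t'$ satisfy
$$t'\lesssim\tau^{-\delta}t,\qquad\phi(t')=14\phi(t),\qquad\varrho\le\phi(t)\asymp\phi(T).$$

Cover $A$ by disjoint loops as follows. Starting at the first uncovered element, take the longest loop of duration at most $t$, or a singleton if there is none. The closed interval between two successive starting indices has duration greater than $t$. Hence there are at most $3T/t$ loops.

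The loops with $\bar u_W>\phi(t)$ have total duration $O(TU/\phi(t))$. Every other loop satisfies $\|\bar z_W-x\|\le\phi(t')/2$. This is immediate for singletons and follows from (3.7) otherwise. For these loops,
$$\langle\theta(p_{t'}),\bar z_W-p_{t'}\rangle\ge\phi(t')^2/(2t'),$$
so (3.6) gives $\Lambda(W)\le8\varrho t'/\phi(t')$. Summing over all loops yields
$$\Lambda(A)\lesssim\tau^{-\delta}(\varrho+U)\,T/\phi(T).$$
By (3.8), $T/\phi(T)\lesssim\varrho/D$. $\square$

For $\varepsilon,G\in\{\tau,2\tau,4\tau,\dots\}$, say that iteration $k$ has *type* $(\varepsilon,G)$ if $\varepsilon\le\varepsilon_k<2\varepsilon$ and $G\le\|g_k\|<2G$. Only $O(\log^2(1/\tau))$ types occur. For a given type, put
$$\ell=\varepsilon^2/G.$$
By (3.2), iterations of this type satisfy $\lambda_k\gtrsim\ell$.

**Lemma 5.** *Let $S$ be a set of iterations of type $(\varepsilon,G)$ whose points $a_k$ are covered by $P$ balls of radius $\varepsilon$. Then*
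$$|S|^2\lesssim\tau^{-2-\delta}KPG^2/\varepsilon^2.$$

*Proof.* Assume $S\ne\emptyset$. By (3.2), $K$ is finite. Choose a constant $c>0$ with $\lambda_k\ge c\ell$ on $S$, and set $\lambda_*=c\ell|S|/(4K)$.

Discard from $S$ all indices lying in an interval $I$ with $\Lambda(I)<\lambda_*|I|$. A minimal subfamily of these intervals with the same union covers each index at most twice. So the discarded duration is at most $2\lambda_*K$, and the remaining duration is at least $c\ell|S|/2$.

Apply Lemma 4 to the remaining indices in one ball, with $\varrho\asymp\varepsilon$. By the Cauchy–Schwarz inequality,
$$D\ge\tau^2T^{-1}\sum_{k\in I}\lambda_k^2\ge\tau^2T/|I|\ge\tau^2\lambda_*.$$
Since $\tau\lambda_*\lesssim\varepsilon^2$, both $\varrho^2/D$ and $\varrho U/D=\varrho/\sqrt{\tau D}$ are $O(\varepsilon^2/(\tau^2\lambda_*))$. Summing over the balls gives $\ell|S|\lesssim P\tau^{-2-\delta}\varepsilon^2/\lambda_*$, which is the claim. $\square$

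### 3.2. Short iterations

We use a small constant $\alpha\in(0,1)$ and a large constant $H$, fixed in Lemmas 6 and 7. Except in the final counts of those lemmas, the implied constants up to the end of Lemma 7 do not depend on $\alpha$ or $H$.

Call iteration $k$ *short* if $k\ge1$ and $h_{k-1}+h_k\le\alpha\tau$. By (3.2), only $O((\alpha\tau)^{-2})$ iterations are not short. For small $\alpha$, (3.3) shows that a short iteration satisfies
$$|\langle\theta_k,g_k\rangle|\le C\alpha\tau\|g_k\|\le\tfrac12\min\{\varepsilon_k^2,\|g_k\|^2\}.\tag{3.9}$$

Fix a short iteration $k$ of type $(\varepsilon,G)$. Put $e=(\theta_k-g_k)/\|\theta_k-g_k\|$, and write $v^\perp$ for the component of $v$ orthogonal to $e$. Define
$$q=\theta_k^\perp=g_k^\perp,\qquad f(p)=\langle\theta(p),e\rangle,\qquad\xi(p)=\langle p-a_k,e\rangle,\qquad\xi_j=\xi(a_j).$$
From (3.9) and the identity $\|q\|\|\theta_k-g_k\|=\|\theta_k\wedge g_k\|$, we obtain
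$$\|\theta_k-g_k\|\asymp f(a_k)\asymp\varepsilon,\qquad-f(z_k)\asymp G^2/\varepsilon,\qquad\|q\|\asymp G.\tag{3.10}$$
Also $G\lesssim\varepsilon\lesssim\ell\lesssim1$, because $\varepsilon^2\lesssim h_k\le G$.

For $0<\vartheta\le1$, consider the cylinder
$$Q_\vartheta=\{p:\ |\xi(p)|\le\vartheta H\varepsilon,\ \|(p-a_k)^\perp\|\le\vartheta H\ell\}.$$
Call the short iteration $k$ *flat* if
$$\|\theta(p)^\perp-q\|\le H^{-3}G\tag{3.11}$$
holds throughout $Q_1$.

If (3.11) holds on $Q_\vartheta$, then for $p,p'\in Q_\vartheta$,
$$(f(p)-f(p'))(\xi(p)-\xi(p'))\ge-2H^{-3}G\|(p-p')^\perp\|,\tag{3.12}$$
$$f(p)\le f(p')+L(\xi(p)-\xi(p'))_++(L+4)\varepsilon/H.\tag{3.13}$$
Inequality (3.12) follows from monotonicity. For (3.13), move $p$ in direction $-e$ and $p'$ in direction $e$, inside $Q_\vartheta$, until $\xi(p')-\xi(p)\ge\vartheta\varepsilon/H$. Then apply (3.12), whose right side is at least $-4\vartheta\varepsilon^2/H^2$, and use Lipschitz continuity. Comparing $p$ with $a_k$ in both orders in (3.13) gives
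$$\|\theta(p)\|\lesssim\varepsilon+|\xi(p)|,\qquad p\in Q_\vartheta.\tag{3.14}$$

We first count flat iterations by following the trajectory backward.

**Lemma 6.** *For $\alpha$ small and $H$ large, each type contains $O(\tau^{-3})$ flat iterations.*

*Proof.* Let $k$ be flat. Let $[i,k]$ be the longest interval of short iterations $j$ with $a_j,z_j\in Q_1$. It contains $k$ when $H$ is large.

For $j\in[i,k]$, (3.9) and (3.11) give $\varepsilon_j\|g_j\|\lesssim\|\theta_j\wedge g_j\|\lesssim G\varepsilon_j$. Hence $\|g_j\|\asymp G$, and for small $\alpha$,
$$-f(a_j)f(z_j)=\langle\theta_j^\perp,g_j^\perp\rangle-\langle\theta_j,g_j\rangle\asymp G^2.$$
Thus $|f(a_j)|\gtrsim G$. In one short iteration, $f(a_j)$ changes by at most $L\alpha\tau$, so it has the sign of $f(a_k)$. Consequently,
$$f(a_j)\asymp\varepsilon_j,\qquad f(z_j)<0,\qquad\xi_{j+1}-\xi_j\asymp\lambda_jG^2/\varepsilon_j.\tag{3.15}$$
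In particular $\xi_j\le\xi_k=0$, and (3.13) gives $\varepsilon_j\lesssim\varepsilon$.

Let $B$ be a large constant, and let $l\in[i,k]$ maximize $B\varepsilon_l-\xi_l$. We claim that $-\xi_l<B\varepsilon_l$. Otherwise, let $j\le k$ be the first index after $l$ with $\xi_j-\xi_l\ge B\varepsilon_l$. Since the iterations are short, $\xi_j-\xi_l\le2B\varepsilon_l$. Maximality then gives $\varepsilon_m\le3\varepsilon_l$ for $l\le m\le j$. By (3.15), $G^2\Lambda([l,j-1])\lesssim B\varepsilon_l^2$. For $B$ large, it follows that
$$\|(z_j-a_l)^\perp\|\lesssim B\varepsilon_l^2/G,\qquad\xi(z_j)-\xi_l\ge B\varepsilon_l/2,\qquad f(a_l)-f(z_j)\gtrsim\varepsilon_l.$$
For large $H$, this contradicts (3.12) and proves the claim.

Therefore $-\xi_i\le B\varepsilon_l-\xi_l\le2B\varepsilon_l\lesssim\varepsilon$. By (3.15),
$$\Lambda([i,k-1])\lesssim\varepsilon^2/G^2=\ell/G,\qquad\|(a_i-a_k)^\perp\|\lesssim\ell.$$
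Since $h_{i-1}\le\tau$ and $\varepsilon_i\lesssim\varepsilon$, the points $a_{i-1},z_{i-1}$ also lie in $Q_1$ when $H$ is large. So iteration $i-1$ is not short.

Assign $k$ to $i-1$. Each iteration of the given type has duration $\gtrsim\ell$. Hence each of the $O(\tau^{-2})$ iterations that are not short receives $O(1/G)=O(1/\tau)$ assignments. $\square$

In the plane, following the trajectory forward gives a stronger bound.

**Lemma 7.** *Let $n=2$. For $\alpha$ small and $H$ large, each type contains $O(\tau^{-2})$ flat iterations with $\|a_k\|>H^3\varepsilon^3/G^2$.*

*Proof.* By (3.4) and $\langle g_k,z_k\rangle\ge0$,
$$\|a_k\|^2-\|a_{k+1}\|^2\ge(2-\gamma)\lambda_k\langle g_k,a_k\rangle.$$
Fix a small constant $c>0$. If $\langle g_k,a_k\rangle\ge cG\|a_k\|$, then $\|a_k\|-\|a_{k+1}\|\gtrsim h_k\gtrsim\tau^2$. There are $O(\tau^{-2})$ such iterations, and we discard them.

For a remaining $k$, put $\hat q=q/\|q\|$ and write $a_k/\|a_k\|=v_1\hat q+v_2e$. Since $\langle\theta_k,a_k\rangle\ge0$ and $\langle g_k,a_k\rangle\ge0$,
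$$\|q\|v_1+f(a_k)v_2\ge0,\qquad0\le\|q\|v_1+f(z_k)v_2<cG.$$
If $v_2\le0$, the first inequality and (3.10) give $v_1\gtrsim1$, which contradicts the last inequality. So $v_2>0$ and $0\le v_1\lesssim c+v_2$. Hence
$$v_2\gtrsim1,\qquad m:=v_1/v_2\gtrsim G/\varepsilon.$$

Let $k'\le K$ be the last index with $\|a_{k'}\|\ge\|a_k\|-\varepsilon/H$. Write $a_j-a_k=\xi_je-\zeta_j\hat q$. If $k\le j\le k'$ and $a_j\in Q_1$, then $\|a_j-a_k\|^2\lesssim H^2\ell^2\le\|a_k\|\varepsilon/H$. Expanding $\|a_j\|^2$ therefore gives
$$|\xi_j-m\zeta_j|\lesssim\varepsilon/H.\tag{3.16}$$

Choose a large constant $B$, and then take $H$ large in terms of $B$. We prove by induction that
$$a_j\in Q_1,\qquad\zeta_j\ge0,\qquad\xi_j\le B\varepsilon\qquad(k\le j\le k').\tag{3.17}$$
Suppose that this holds up to some $j<k'$. For $k\le l\le j$, (3.14) and (3.16) give $|\xi_l|+\varepsilon_l\lesssim B\varepsilon$ and $\zeta_l\lesssim B\ell$. Thus $z_l,a_{l+1}\in Q_1$, and
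$$\zeta_{l+1}-\zeta_l=\lambda_l\langle g_l,\hat q\rangle\asymp\lambda_lG.\tag{3.18}$$
It remains to bound $\xi_{j+1}$.

By (3.16) and (3.18), $\xi_{l'}\ge\xi_l-C\varepsilon/H$ for $k\le l\le l'\le j$. Then (3.13) gives $f(a_{l'})\ge f(a_l)-C\varepsilon/H$. Together with (3.11), this yields
$$\varepsilon_l\asymp f(a_l)\gtrsim\varepsilon,\qquad\angle(\theta_l,e)\lesssim G/\varepsilon_l,$$
and $\varepsilon_l\ge\frac34\varepsilon_{l-1}$ for $k<l\le j$. Since $k$ is short, Lemma 2(i) gives $\chi_k\lesssim G/\varepsilon$. Lemma 2(ii) now implies
$$\angle(u_l,e)\lesssim\sum_{i=0}^{l-k}\kappa^iG/\varepsilon_{l-i}.\tag{3.19}$$

We claim that, for $k\le l\le j$,
$$\xi_l>\sqrt B\,\varepsilon\quad\Longrightarrow\quad\xi_{l+1}-\xi_l\le\tfrac m2(\zeta_{l+1}-\zeta_l).\tag{3.20}$$
This is clear if $f(z_l)\ge0$. If $f(z_l)<0$, then (3.13) with $p=a_k$ and $p'=z_l$ forces $\xi(z_l)<0$. Hence $\varepsilon_l\gtrsim\|u_l\|\ge\sqrt B\,\varepsilon$. By (3.2), the residual grows by at most a constant factor $C$ per iteration. So (3.19) gives
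$$\angle(u_l,e)\lesssim\frac G\varepsilon\sum_{i\ge0}\kappa^i\min\{1,C^iB^{-1/2}\}.$$
The sum tends to zero as $B\to\infty$. For large $B$, the angle is therefore acute with tangent at most $m/2$. Now $\langle g_l,u_l\rangle>0$ gives $-f(z_l)\le\frac m2\langle g_l,\hat q\rangle$, which proves (3.20).

Let $j_0\in[k,j]$ be the last index with $\xi_{j_0}\le\sqrt B\,\varepsilon$. By (3.2) and (3.14), $\xi_{j_0+1}\le C\sqrt B\,\varepsilon$. Summing (3.20) over $j_0<l\le j$ and using (3.16), we find
$$\xi_{j+1}\le\xi_{j_0+1}+C\varepsilon/H\le B\varepsilon.$$
This proves (3.17). By (3.16) and (3.18), it follows that $\Lambda([k,k'-1])\lesssim\ell/G$.

Divide $[0,R]$ into $O(H/\varepsilon)$ intervals of length at most $\varepsilon/H$. Consider the remaining iterations whose iterates have norm in one of them. If $k$ is the first, then all except possibly the last lie in $[k,k'-1]$. Each has duration $\gtrsim\ell$, so there are $O(1/G)$ of them. The total is $O(1/(\varepsilon G))=O(\tau^{-2})$. $\square$

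Now $\alpha$ and $H$ are fixed, and constants may depend on them. The following lemma shows that the other short iterations occupy few balls.

**Lemma 8.** *Consider the points $a_k$ of the short iterations of type $(\varepsilon,G)$.*

(i) *Those in a ball of radius $\varrho\ge\varepsilon$ are covered by $O((\varrho/\varepsilon)^{n-1})$ balls of radius $\varepsilon$.*

(ii) *Those for which $k$ is not flat are covered by $O(\varepsilon^{4-n}/G^2)$ balls of radius $\varepsilon$.*

*Proof.* (i) Take a maximal $C\varepsilon$-separated family of the points, with $C$ so large that their segments $[a_k,z_k]$ are more than $2\varepsilon$ apart. By (3.5) and (3.10), $\Phi_{\varrho/\varepsilon}$ maps these segments to curves of diameter $\gtrsim\varrho$ that are still more than $2\varepsilon$ apart. Their $\varepsilon$-neighborhoods are disjoint, have volume $\gtrsim\varrho\varepsilon^{n-1}$, and lie in one ball of radius $O(\varrho)$. Comparing volumes proves (i).

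(ii) Let $c>0$ be a small constant. If $\varepsilon^3\ge cG^2$, apply (i) with $\varrho\asymp1$. We may thus assume $\ell<cG/\varepsilon$.

Suppose that $k$ is not flat. Take the smallest $Q_\vartheta$ containing a point $p_3$ at which equality holds in (3.11). Then (3.11), and hence (3.14), holds on $Q_\vartheta$. Put $p_1=a_k$, $p_2=z_k$ and $b_i=\theta(p_i)$. Splitting vectors along $e$ and its orthogonal complement, we obtain
$$\|b_i\|\lesssim\varepsilon,\qquad\|p_i-a_k\|\lesssim\ell,\qquad\langle b_i-b_j,p_i-p_j\rangle\lesssim\varepsilon^2+G\ell\lesssim\varepsilon^2.$$
The triangle $\mathcal T$ with vertices $b_i$ has base $\asymp\varepsilon$, height $H^{-3}G$ and perimeter $\asymp\varepsilon$. So its area is $\asymp\varepsilon G$ and its inradius is $\asymp G$.

Let $t=B^2\varepsilon^2/G^2$, with $B\ge1$. For a convex combination $b=\sum m_ib_i$, put $\bar p=\sum m_ip_i$ and $\pi(b)=J_t(\bar p+tb)$. The map $\pi$ is continuous on $\mathcal T$, and $\pi(b)-\bar p=-t(\theta(\pi(b))-b)$. Averaging the monotonicity inequalities between $\pi(b)$ and the $p_i$ gives
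$$t\|\theta(\pi(b))-b\|^2\le\sum_{i<j}m_im_j\langle b_i-b_j,p_i-p_j\rangle\lesssim\varepsilon^2.$$
Thus $\|\theta(\pi(b))-b\|\lesssim G/B$ and $\|\pi(b)-a_k\|\lesssim B\ell$. It follows that
$$\|\Phi_{1/\varepsilon}(\pi(b))-(a_k+b/\varepsilon)\|\lesssim(Bc+1/B)\,G/\varepsilon.$$
Choose $B$ large and then $c$ small, so that this error is less than half the inradius of $\mathcal T'=a_k+\mathcal T/\varepsilon$.

Project $\Sigma_k=\Phi_{1/\varepsilon}(\pi(\mathcal T))$ orthogonally onto the plane of $\mathcal T'$. By Brouwer's fixed point theorem, the projection contains the copy of $\mathcal T'$ shrunk by one half about its incenter. Hence, by Fubini's theorem, the $\ell$-neighborhood of $\Sigma_k$ has volume $\gtrsim(G/\varepsilon)\ell^{n-2}$.

These neighborhoods lie in a ball of radius $O(1)$. By (3.5), they are disjoint when the points $a_k$ are $C\ell$-separated for a large constant $C$. So the points are covered by $O(\varepsilon\ell^{2-n}/G)$ balls of radius $C\ell$. By (i), the points in each such ball need $O((\ell/\varepsilon)^{n-1})$ balls of radius $\varepsilon$. The product is $O(\varepsilon^{4-n}/G^2)$. $\square$

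**Theorem 1.** *Under Assumption A, the ILR algorithm satisfies $K\lesssim\tau^{-4}$ for every closed convex $\Theta$. Moreover, $\mathcal K_1(\tau)\lesssim\tau^{-1}$, and for every $\delta>0$,*
$$\mathcal K_2(\tau)\lesssim\tau^{-2-\delta},\qquad\mathcal K_3(\tau)\lesssim\tau^{-3-\delta}.$$

*Proof.* The first bound follows from (3.2).

If $n=1$, then $g_ku_k>0$ and $g_kz_k\ge0$, so $|a_k|=|z_k|+|u_k|$. Thus $|a_{k+1}|\le|a_k|-(1-|1-\gamma|)|u_k|$, and $|u_k|\gtrsim\tau$.

Let $n\in\{2,3\}$, and fix a type. By Lemma 6 for $n=3$, and Lemma 7 for $n=2$, all but $O(\tau^{-n})$ of its short iterations belong to the following set $S$. It consists of the short iterations that are not flat, together with, when $n=2$, those with $\|a_k\|\le H^3\varepsilon^3/G^2$.

By Lemma 8, we can apply Lemma 5 to $S$ with $P\lesssim\varepsilon^{4-n}/G^2$. This gives
$$|S|^2\lesssim\tau^{-2-\delta}\varepsilon^{2-n}K\le\tau^{-n-\delta}K.$$
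Summing over the types and adding the iterations that are not short, we obtain
$$K\lesssim\log^2(1/\tau)\big(\tau^{-n}+\tau^{-(n+\delta)/2}\sqrt K\big).$$
Hence $K\lesssim\tau^{-n-\delta}\log^4(1/\tau)$. Since $\delta>0$ is arbitrary, the theorem follows. $\square$

## 4. Worst-case systems of nonlinear equations

### 4.1. General setups

The constructions use only Lemma 1, Lemma 2(i), $d_0=-\theta_0$, and the steps in Section 2.2. These properties, and the points $a_k,z_k$, are unchanged when $(\theta,d_k,t_k,\tau)$ is replaced by $(\eta\theta,\eta d_k,t_k/\eta,\eta\tau)$. We may therefore assume $\eta=1$. We may also assume $R\le1$.

We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit. In this section $\varepsilon$ is a fixed multiple of $\tau$, and auxiliary symbols are local to each problem. The estimates $O(\cdot)$ and $o(1)$ refer to $\tau\to0$ and are uniform in $k$. To verify monotonicity of a Lipschitz map, we check that its Jacobian has a positive semidefinite symmetric part almost everywhere.

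### 4.2. Problems and iteration counts

**Problem 1** ($n=1,2$). These are the standard examples. Take $\theta(a)=\varepsilon a$ on $\mathbb R$, or $\theta(a)=\mathrm i\varepsilon a$ on $\mathbb C$, with $|a_0|=R$ and $\varepsilon=4\tau/R$.

Here $|u_k|,h_k=O(\varepsilon)$, and neither stopping test holds while $|a_k|\ge R/2$. So the first map requires $\gtrsim\tau^{-1}$ iterations. For the second map, $\langle g_k,z_k\rangle=0$. By (3.4), $|a_k|^2$ decreases by $O(\varepsilon^2)$ per iteration, and $\gtrsim\tau^{-2}$ iterations are required.

**Problem 2** ($n=3$). Set $\varepsilon=6\tau/R$ and
$$b=\tfrac14\min\{\rho,1-\rho\},\qquad p=\frac{bR^2}{160},\qquad B=8C_d+4\sigma+2,$$
$$\Gamma=1+\frac{16(B+5C_d+1)}{R^2},\qquad\varsigma=\frac1{2(B+C_d(4+\Gamma)+1)}.$$
Define continuous functions $\psi$ and $\varphi$ by the following rules, with linear interpolation on the remaining intervals:
$$\psi(s)=\begin{cases}0,&s\le-3,\\1,&-2\le s\le-1+b,\\0,&s\ge-\rho-b,\end{cases}\qquad\varphi(s)=\begin{cases}s+2,&s\le-2,\\0,&-2\le s\le-1+b,\\p,&|s+\rho|\le b,\\1+\varsigma s_+,&s\ge-b.\end{cases}$$
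Put $\Psi(s)=\int_{-\infty}^s\psi\in[0,3]$. Fix a smooth, compactly supported $m:\mathbb C\to[0,1]$ with $m(x)=|x|^2$ for $|x|\le3/4$, and let $A=3\sup\|\nabla^2m\|$. For $(x,v)\in\mathbb C\times\mathbb R$ and $s=v/\varepsilon$, define
$$\theta(x,v)=\Big(\mathrm i\varepsilon x+\varepsilon^2\big(Ax+\Psi(s)\nabla m(x)\big),\ \ \varepsilon\big(\varphi(s)-m(x)\psi(s)+B\varepsilon\big)\Big).$$
The initial point is $a_0=(3R/8,0)$.

**Lemma 9.** *For small $\tau$, Problem 2 satisfies Assumption A with $L\le C/b$, where $C$ is absolute, and $K\gtrsim\tau^{-3}$.*

*Proof.* The off-diagonal blocks of the Jacobian are $\pm\varepsilon\psi\nabla m$, and they cancel in its symmetric part. The diagonal blocks of that part are $\varepsilon^2(A\,\mathrm{Id}+\Psi\nabla^2m)\succeq0$ and $\varphi'-m\psi'\ge0$. The Jacobian is bounded by $C/b$. The point $x=0$, $s=-2-B\varepsilon$ is a zero.

Write $a_k=(x_k,\varepsilon s_k)$, and put $\xi_k=\varsigma(s_k)_+/\varepsilon$ and $\xi_{-1}=0$. We prove the following by induction, as long as $R/4\le|x_k|\le R/2$. We have $s_k\ge-6p$ and $\xi_k\le\Gamma$, and each iteration is of one of two kinds:

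- *Rising:* $t_k=1$, $\lambda_k=O(\varepsilon)$, and $0<s_{k+1}-s_k\le\varepsilon/\varsigma$.
- *Falling:* $t_k=\rho$, $\lambda_k\le3$, and $\gamma\rho p/2\le s_k-s_{k+1}\le3p$.

In both cases the first component of $g_k$ is $\mathrm i\varepsilon x_k+O(\varepsilon^2)$, so $|x_{k+1}-x_k|\le2\varepsilon$.

Since $6p\le b/2$, the induction hypothesis gives
$$\theta_k=\big(\mathrm i\varepsilon x_k+A'\varepsilon^2x_k,\ \varepsilon+(B+\xi_k)\varepsilon^2\big)$$
with a real constant $A'$. By Lemma 2(i),
$$\|r_k\|\le C_d\varepsilon^2(4+|\xi_k-\xi_{k-1}|).$$

Consider the trial step $t=1$, and write $x=x_k$ and $u=\theta_k-r_k$. The trial point has first component $(1-\mathrm i\varepsilon)x+O(\varepsilon^2)$, and its $s$-coordinate lies within $b$ of $-1$. Its residual is therefore
$$g=\big(\mathrm i\varepsilon x+A''\varepsilon^2x,\ -\varepsilon|x|^2+B\varepsilon^2\big)+O(\varepsilon^3),$$
with $A''$ real and bounded. The terms of order $\varepsilon^2$ in $\langle g,u\rangle$ cancel. Thus $\langle g,u\rangle=\varepsilon^3\Delta$, where
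$$\big|\Delta-B(1-|x|^2)+\xi_k|x|^2\big|\le C_d(4+|\xi_k-\xi_{k-1}|)+o(1).\tag{4.1}$$
Moreover, $\sigma\|g\|\|u\|^2\le2\sigma\varepsilon^3$.

If $\xi_k=\xi_{k-1}=0$, then (4.1) gives $\Delta>2\sigma$, so $t=1$ is accepted. If $\xi_k>\Gamma-1$, the previous iteration was rising, because a falling iteration ends with $s<0$. Then $|\xi_k-\xi_{k-1}|\le1$, and (4.1) gives $\Delta<0$. So $t=1$ is rejected.

Whenever $t=1$ is accepted, we have $0<\Delta\le1/(2\varsigma)$ and
$$\lambda_k=\frac{\gamma\varepsilon\Delta}{|x|^2+|x|^4+o(1)},\qquad0<s_{k+1}-s_k=\lambda_k(|x|^2+o(1))\le2\varepsilon\Delta.$$
The iteration is rising, and $\xi_{k+1}\le\xi_k+1\le\Gamma$.

If $t=1$ is rejected, the trial step $t=\rho$ has
$$g=\varepsilon(\mathrm ix,p)+O(\varepsilon^2),\qquad u=\rho\varepsilon(\mathrm ix,1)+O(\varepsilon^2).$$
It satisfies (2.2), and $\lambda_k=\gamma\rho(|x|^2+p)/(|x|^2+p^2)+o(1)$. Since $p\le|x|^2/10$, the iteration is falling. Rejection requires $s_k>0$ or $s_{k-1}>0$, so $s_{k+1}\ge-6p$. This completes the induction.

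A falling iteration ends with $s\le-\gamma\rho p/4$. The next iteration may also fall, but $\gtrsim1/\varepsilon$ rising iterations must then occur before another one falls. Hence the first $j$ iterations have duration $O(1+j\varepsilon)$. Each iteration changes $|x_k|^2$ by $O(\lambda_k\varepsilon^2)$, so
$$\big||x_j|^2-|x_0|^2\big|=O(\varepsilon^2+j\varepsilon^3).$$
The induction therefore continues for $\gtrsim\varepsilon^{-3}$ iterations. During them, both $\|\theta_k\|$ and $\|g_k\|$ are at least $\varepsilon R/5>\tau$. $\square$

In four dimensions, a second rotation removes the need for falling iterations.

**Problem 3** ($n=4$). Let $\Gamma=2+4/(2-\gamma)$. Choose $\varsigma\in(0,1/10]$ with $12C_d\varsigma(\Gamma+2)\le\gamma/100$. Set
$$b=\varsigma^2/2,\qquad\varepsilon=4\tau/b,\qquad h=10\sigma\varepsilon^2,\qquad X=R/2,\qquad\omega=\sqrt{b\varepsilon h}/X,$$
$$\psi(s)=\min\{\varsigma,2(s-1)_+\}+\mathrm i\varsigma\min\{|s-1-\varsigma|,\varsigma/2\}.$$
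For $(x,v)\in\mathbb C^2$, define
$$\theta(x,v)=\big(\mathrm i\omega x,\ \psi(|v|/\varepsilon)\,v\big),\qquad a_0=(X,(1+\varsigma)\varepsilon).$$

**Lemma 10.** *For small $\tau$, Problem 3 satisfies Assumption A with $L=3$, and $K\gtrsim\tau^{-4}$.*

*Proof.* Write $\psi=\psi_1+\mathrm i\psi_2$ and $s=|v|/\varepsilon$. In radial and tangential coordinates $w_1,w_2$, the Jacobian of the second component has quadratic form
$$\psi_1(w_1^2+w_2^2)+s\psi_1'w_1^2+s\psi_2'w_1w_2.$$
We have $\psi_1,\psi_1'\ge0$. Wherever $\psi_2'\ne0$, we have $\psi_1=\varsigma$ and $s|\psi_2'|\le2\varsigma$. So the form is nonnegative. The norm of this Jacobian is at most $|\psi|+s|\psi'|$. This is at most $3$ everywhere, and at most $4\varsigma$ for $s>1+\varsigma/2$. The origin is a zero.

Write $a_k=(x_k,v_k)$ and
$$\xi_k=\varsigma(1+\varsigma)^2\big(|v_k|-(1+\varsigma)\varepsilon\big)/h.$$
We prove by induction that, as long as $|x_k|\ge X/2$,
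$$|x_k|\le X,\qquad0\le\xi_k\le\Gamma,\qquad t_k=1,\qquad h_k\le3(\Gamma+2)h.$$

For $k\ge1$, the segment $[a_{k-1},a_k]$ has $s=1+\varsigma+O(\varepsilon)$. Lemma 2(i) thus gives $\|r_k\|\le4C_d\varsigma h_{k-1}\le\gamma h/100$. Also $r_0=0$.

The trial point $z=(z_x,z_v)$ for $t=1$ has $|z_v|=(1-\varsigma^2+o(1))\varepsilon<\varepsilon$. Since $\omega=O(\varepsilon^{3/2})$, its residual satisfies
$$g=(g_x,g_v)=(\mathrm i\omega z_x,\mathrm ibz_v),\qquad\|g\|=(1-\varsigma^2+o(1))b\varepsilon.$$
Put $u=(u_x,u_v)=\theta_k-r_k$. Multiplication by $\mathrm i$ is skew-symmetric, so we can define $Q$ and $P$ by
$$\langle g_x,x_k\rangle=\langle g_x,u_x\rangle=\langle\mathrm i\omega x_k,u_x\rangle=b\varepsilon h\,Q,$$
$$\langle g_v,v_k\rangle=\langle g_v,u_v\rangle=\langle\mathrm ibv_k,u_v\rangle=b\varepsilon h\,P.$$
Substituting $u=\theta_k-r_k$ gives
$$Q=|x_k|^2/X^2+o(1),\qquad|P-\xi_k|\le\gamma/50.$$
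Hence $1/5\le P+Q\le\Gamma+2$, and
$$\frac{\langle g,u\rangle}{\|g\|}=\frac{(P+Q)h}{1-\varsigma^2+o(1)}\ge\frac h5>\sigma\|u\|^2.$$
So $t_k=1$, $h_k\le3(\Gamma+2)h$, and $\lambda_k=O(\varepsilon)$.

Expanding the update in each component gives
$$|v_{k+1}|^2-|v_k|^2=\lambda_kb\varepsilon h\big(\gamma Q-(2-\gamma)P+o(1)\big),\tag{4.2}$$
$$|x_{k+1}|^2-|x_k|^2=-\lambda_kb\varepsilon h\big(2Q+o(1)\big).\tag{4.3}$$
By (4.2), $|\xi_{k+1}-\xi_k|=O(\varepsilon)$. The right side of (4.2) is positive when $\xi_k\le\gamma/50$ and negative when $\xi_k\ge\Gamma-1$. Thus $0\le\xi_{k+1}\le\Gamma$.

By (4.3), $|x_k|^2$ decreases, but only by $O(\varepsilon^4)$ per iteration. The induction therefore continues for $\gtrsim\varepsilon^{-4}$ iterations. During them, both residuals are at least $b\varepsilon/2>\tau$. $\square$

A constraint can disable the stopping test at the trial point. This gives the fourth power already in three dimensions.

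**Problem 4** ($n=3$, constrained). With $\omega=20\sigma\tau^2/R$, take
$$\Theta=\mathbb C\times[0,\infty),\qquad\theta(x,v)=(\mathrm i\omega x,2v_+),\qquad a_0=(R/2,\tau).$$

**Lemma 11.** *For small $\tau$, Problem 4 satisfies Assumption A with $L=2$, and $K\gtrsim\tau^{-4}$.*

*Proof.* Assumption A is immediate. Suppose inductively that $a_k=(x_k,\tau)$, $R/4\le|x_k|\le R/2$, and $\|r_k\|=O(\omega^2)$. The trial step $t=1$ has $u=(\mathrm i\omega x_k,2\tau)+O(\omega^2)$. Its trial point is infeasible, and its residual is $g=(\mathrm i\omega z_x,0)$. Thus
$$\langle g,u\rangle/\|g\|=(1+o(1))\omega|x_k|>\sigma\|u\|^2.$$
The step is accepted, $h_k\le2\omega$, and the last coordinate remains $\tau$. Lemma 2(i) gives $\|r_{k+1}\|\le2C_d\omega^2$.

Neither stopping test holds, since $\|\theta_k\|\ge2\tau$ and $z_k\notin\Theta$. Finally, $\langle g_k,z_k\rangle=0$, so (3.4) shows that $|x_k|^2$ decreases by $O(\tau^4)$ per iteration. $\square$

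**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Fix any parameters as in Section 2, any $n\ge1$, any $R>0$, and any*
$$L\ge\frac{C_0}{\eta\min\{\rho,1-\rho\}}.$$
*Then, for all sufficiently small $\tau$:*

(i) *If $n=1$ or $n\ge4$, then $\mathcal K_n(\tau)\asymp\tau^{-\min\{n,4\}}$.*

(ii) *If $n\in\{2,3\}$, then $\tau^{-n}\lesssim\mathcal K_n(\tau)\lesssim\tau^{-n-\delta}$ for every $\delta>0$.*

(iii) *If $n\ge3$, the supremum of $K$ over all problems satisfying Assumption A, with arbitrary closed convex $\Theta$, is $\asymp\tau^{-4}$.*

*Proof.* The upper bounds are Theorem 1. The lower bounds follow from Problem 1 and Lemmas 9–11, after undoing the scaling in Section 4.1. In higher dimensions, append unconstrained coordinates whose residual components are identically zero. The algorithm never changes them. $\square$

**Remark 1.** Some lower bound on $L$ is necessary. If $2\eta LN^2\le M$, then $\langle g_k,u_k\rangle\gtrsim\varepsilon_k^2$, so $h_k\gtrsim\tau$ and $K\lesssim\tau^{-2}$ in every dimension. The same argument applies for every $L$ if the weight $\|g_k\|$ in (2.2) is truncated below by a positive constant, as in [3].

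## 5. Conclusions

For a sufficiently large fixed Lipschitz constant, the worst-case exponent of the ILR algorithm on unconstrained monotone equations in $\mathbb R^n$ is $\min\{n,4\}$. The bound $O(\tau^{-4})$ implicit in its original analysis can therefore be improved exactly when $n\le3$. With convex constraints, it cannot be improved for any $n\ge3$. These are asymptotic worst-case statements, and they do not conflict with the numerical performance reported in [4]. We have not determined whether the factor $\tau^{-\delta}$ can be removed for $n=2,3$, or the exponent for constrained problems in the plane.
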